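# Conformal Prediction using Padded Histograms: Optimal Oracle Guarantees without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a prediction interval with distribution-free marginal coverage can imitate the shortest conditionally valid interval, given a black-box estimate of the conditional distribution function with root mean squared error $\eta$. For conformal histogram regression, Sesia and Romano proved an error bound of order $\eta^{1/3}+\sqrt{\log n/n}$, assuming unimodal densities bounded above and below. We show that a padded version of their method has error $O(\eta^{1/2}+n^{-1/2})$ for arbitrary conditional distributions. No method has a better worst-case rate, even under all of their assumptions. We also characterize, up to universal constants, the attainable trade-offs between excess length, conditional undercoverage and their failure probabilities. For $d$-dimensional responses and convex prediction regions, the optimal rate is $\eta^{1/(d+1)}+n^{-1/2}$.

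## 1 Introduction

### 1.1 Problem statement and motivation

We wish to predict a response $Y\in[0,1]$ from features $X\in\mathbb R^p$, after observing $2n$ pairs $(X_i,Y_i)$ and fitting a black-box model for the law $P_x$ of $Y\mid X=x$. The test point is $(X,Y)=(X_{2n+1},Y_{2n+1})$. Fix $\alpha\in(0,1)$ and write $\tau=1-\alpha$.

A *method* maps the fitted model, the observations, $X$ and independent randomness to an interval $\hat C\subseteq[0,1]$. It is *valid* if

$$\mathbb P[Y\in\hat C]\ge\tau \tag{1}$$

for every black box and every exchangeable law of the $2n+1$ pairs. We compare it with an oracle that knows $P_x$ and whose interval has length

$$L(x)=\inf\{y'-y: P_x([y,y'])\ge\tau\}.$$

A method *attains* $(\gamma,\xi,\epsilon,\zeta)$ on a class of problems if, throughout the class,

$$\mathbb P\big[\,|\hat C|>L(X)+\gamma\,\big]\le\xi, \tag{2}$$

$$\mathbb P\big[\,\mathbb P[Y\in\hat C\mid X]<\tau-\epsilon\,\big]\le\zeta. \tag{3}$$

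All our results also hold if the inner probability in (3) conditions on the observations as well as on $X$.

Without assumptions, these four numbers cannot all be small [3, 4]. The main theorem of Sesia and Romano [1, Theorem 2] shows that they vanish for conformal histogram regression (CHR) when the data are i.i.d. and the model is consistent. It also requires a unimodal conditional density bounded away from zero and infinity, and a bounded unimodal fitted histogram. These conditions exclude point masses, gaps and multiple modes, and the theorem leaves open whether its rate can be improved. We remove the three conditions and find the optimal rate.

### 1.2 Preview of padded histogram regression

Two examples show that the method has to change.

First, let $Y$ be independent of $X$, uniform on $(0,1/4]$ with probability $\tau>1/2$, and uniform on $(3/4,1]$ otherwise. Then $L=1/4$. Give non-randomized CHR the exact histogram. Its interval must contain $\lceil\tau(n+1)\rceil$ of the $n$ calibration responses. With probability tending to $1/2$, neither cluster holds that many, and the interval has length at least $1/2$. Thus an arbitrarily small increase in the nominal level can be costly.

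Second, let $Y=g(X)$ be uniform on $[0,1/2]$, and let the model be a point mass at $g(X)+\delta$. At each fixed threshold, the estimated distribution function has mean squared error at most $2\delta$. Yet its sup-norm error is one at every $x$, and its shortest interval never covers $Y$.

We therefore *lower* the nominal level slightly, take the shortest interval under the histogram, and *pad* both ends. Calibration restores validity by reporting the whole range with a small probability. The table gives the resulting orders of magnitude, with the assumptions numbered as in Section 3.

| Result | Assumptions | $\gamma$ | $\xi$ | $\epsilon$ | $\zeta$ |
|---|---|---|---|---|---|
| CHR [1] | 1–5 | $\eta^{1/3}+\sqrt{\log n/n}$ | $\eta^{1/3}+n^{-2}$ | as $\gamma$ | as $\xi$ |
| CHR (Theorem 5) | 1–3 | $\eta^{1/2}+\sqrt{\log n/n}$ | $\eta^{1/2}+n^{-2}$ | as $\gamma$ | as $\xi$ |
| Padded CHR (Theorem 2) | 1–2 | $\eta^{1/2}$ | $\eta^{1/2}+n^{-1/2}$ | $0$ | $\eta^{1/2}$ |

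For every valid method, the largest of the four entries is at least of order $\eta^{1/2}+n^{-1/2}$, even under Assumptions 1–5 (Theorem 4).

### 1.3 Related work

Besides [1], the closest result is due to Gao, Shan, Srinivas and Vijayaraghavan [5], who also impose no shape restrictions and allow unions of intervals. They assume that the model has sup-norm error of order $\delta$ with probability $1-\delta$, and they compete with the oracle at a level above $\tau+4\delta$. In our first example that oracle is at least three times as long as $L$, and in the second their assumption fails. We use only mean squared error, compete at level $\tau$ itself, and prove matching lower bounds.

Other distributional methods have asymptotic guarantees under continuity or unimodality conditions [6, 7, 8]. Ohn [9] obtains minimax rates for highest-density sets under Hölder and margin conditions, including sharp exponents for the effect of *density* estimation error. To our knowledge, the optimal guarantees under the consistency assumption of [1] were not known.

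Several ingredients are borrowed. Moving endpoints and levels together is the idea behind the Lévy metric, and Lemma S1 is a form of its classical comparison with integral distances. Aolaritei et al. [10] pad intervals and raise the level to protect against distribution shift. Our calibration is essentially a smoothed conformal predictor [2] with a binary score. Randomized trivial outputs appear in [4], and Min et al. [11] warn that they can distort comparisons of length. The lower bounds adopt the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman [12] and the standard device of random perturbations on a fine partition. Lemma S5 rests on the fact that validity under exchangeability persists conditionally on the unordered sample [2, 13].

## 2 Methods

The method has three steps: estimating a histogram, constructing a padded interval, and calibrating it.

### 2.1 Estimating conditional histograms

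Let $b_j=j/m$ and $\pi_j(x)=P_x((b_{j-1},b_j])$. Only $j=0,\dots,m$ can carry mass, with bin $0$ holding a possible atom at zero. Using the first $n$ observations, the black box returns a probability vector $\hat\pi(x)=(\hat\pi_0(x),\dots,\hat\pi_m(x))$. The error of its distribution function at $b_j$ is

$$D_j(x)=\sum_{i\le j}\big(\hat\pi_i(x)-\pi_i(x)\big),$$

which vanishes unless $0\le j<m$.

### 2.2 Constructing padded intervals

Choose a slack $0<a\le\min\{\alpha,\tau\}/2$ and a padding $h$, which is a positive multiple of $1/m$. Let $0\le l\le u\le m$ minimize $u-l$ subject to $\sum_{j=l}^u\hat\pi_j(x)\ge\tau-a$, taking the leftmost solution in case of ties. This is the optimization problem of [1], and it takes $O(m)$ time. Define

$$I(x)=[b_l-h,\;b_u+h]\cap[0,1]. \tag{4}$$

### 2.3 Calibrating prediction intervals

**Algorithm 1 (padded CHR).**

1. Fit $\hat\pi$ on observations $1,\dots,n$, and define $I$ by (4).
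2. Count the calibration misses, $M=\sum_{i=n+1}^{2n}\mathbb 1[Y_i\notin I(X_i)]$.
3. Set $\hat q=\max\{2a/\alpha,\ 1-\alpha(n+1)/(M+1)\}$.
4. Output $\hat C=[0,1]$ with probability $\hat q$, and $\hat C=I(X)$ otherwise.

The second term of $\hat q$ secures marginal coverage, and the first repays the slack $a$ at every $x$. Randomization only ever enlarges the interval, and its cost is counted in $\xi$.

**Theorem 1 (Marginal coverage).** *Algorithm 1 is valid.*

All proofs are in the Supplementary Material.

## 3 Asymptotic analysis

We state finite-sample bounds, from which the limits follow. The assumptions of [1] are the following, after rescaling the response and slightly weakening the second.

1. The data are i.i.d.
2. The model satisfies $\max_j\mathbb E[D_j(X)^2]\le\eta^2$, averaging over $X$ and the training data.
3. Each $P_x$ has a density strictly between $1/K$ and $K/2$ on $[0,1]$.
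4. This density is unimodal.
5. The fitted histogram is unimodal and has bounded height.

In [1], the mean squared error at each $b_j$, given the training data, is at most $\eta_n^2$ with probability at least $1-\eta_n^2$. This implies Assumption 2 with $\eta=\sqrt2\,\eta_n$. For a black box that ignores its training data, the two conditions coincide with $\eta=\eta_n$, and our lower bounds use only such black boxes. The method in [1] is tuned to the accuracy through $m=\lfloor1/\eta_n\rfloor$.

Let $\mathcal P(\eta)$ be the class of pairs of a distribution and a black box satisfying Assumptions 1–2. Let $\mathcal P_K(\eta)$ be the subclass in which Assumptions 3–4 hold and $\hat\pi(x)$ is obtained by binning another density of the same kind. Its members satisfy all five assumptions.

### 3.1 Approximating the oracle

**Theorem 2 (Conditional coverage and oracle length).** *On $\mathcal P(\eta)$, Algorithm 1 has the following properties.*

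*(i) Oracle length. For every positive multiple $h'$ of $1/m$,*

$$\mathbb P\big[|\hat C|>L(X)+2h+2h'\big]\le\frac{2\eta^2}{a^2h'}+\frac{3a+\eta\sqrt{2/h}}{\alpha}+\frac{2}{\sqrt{n\alpha}}.$$

*(ii) Conditional coverage. For every $\epsilon\ge0$,*

$$\mathbb P\big[\mathbb P[Y\in\hat C\mid X]<\tau-\epsilon\big]\le\frac{2\eta^2}{h(a+\epsilon)^2}.$$

*In particular, if $1/m\le\sqrt\eta\le\min\{\alpha,\tau\}/2$, the choice $a=\sqrt\eta$ and $h\in[\sqrt\eta,2\sqrt\eta]$ attains*

$$\gamma=8\sqrt\eta,\qquad \xi=\frac{7\sqrt\eta}{\alpha}+\frac2{\sqrt{n\alpha}},\qquad\epsilon=0,\qquad\zeta=2\sqrt\eta .$$

The proof uses Assumption 2 only through $m^{-1}\sum_j\mathbb E[D_j(X)^2]\le\eta^2$, a discretized bound on the excess continuous ranked probability score. Under this condition it applies unchanged to unbounded responses, with $j\in\mathbb Z$ and with $\mathbb R$ in place of $[0,1]$.

### 3.2 Optimality

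The next result shows that the whole trade-off in Theorem 2 is the right one, including its dependence on $\alpha$. For $\eta>0$, define

$$\Psi_d=\min\left\{n\alpha\xi^2,\ \ \frac{\gamma^{2d-1}\alpha^2\xi^3}{\eta^2},\ \ \frac{\gamma^{2d-1}\zeta(\epsilon+\alpha\xi)^2}{\eta^2}\right\}.$$

**Theorem 3 (Attainable guarantees).** *There is a universal constant $c>0$ such that the following holds for all $\alpha\le1/2$, all $n,m\ge1$ and all $\eta>0$.*

*(i) Let $\gamma,\xi,\zeta\in(0,1]$ and $\epsilon\ge0$. If $\Psi_1\ge10^4$ and $\gamma\ge4/m$, then Algorithm 1, suitably tuned, attains $(\gamma,\xi,\epsilon,\zeta)$ on $\mathcal P(\eta)$.*

*(ii) Let $\gamma,\xi,\zeta\in(0,c]$ and $0\le\epsilon\le c\alpha$. If some valid method attains $(\gamma,\xi,\epsilon,\zeta)$ on $\mathcal P(\eta)$, then $\Psi_1\ge c$.*

Taking $\gamma=c$ in (ii) shows that occasional long intervals cannot be avoided. In the worst case, a valid method with small errors exceeds the oracle length by a constant with probability at least of order $(n\alpha)^{-1/2}+(\eta/\alpha)^{2/3}$.

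For a given method, let $r(\eta)$ be the infimum of the numbers $r$ such that it attains $(r,r,r,r)$ on $\mathcal P(\eta)$. Define $r_K(\eta)$ likewise on $\mathcal P_K(\eta)$.

**Theorem 4 (Optimal rate and the need for tuning).** *Let $\alpha\le1/2$. There are $c,C,K_0>0$, depending only on $\alpha$, such that the following holds for all $n,m\ge1$, $\eta\in[0,1]$ and $K\ge K_0$.*

*(i) Every valid method has $r(\eta)\ge r_K(\eta)\ge c\,(\eta^{1/2}+n^{-1/2})$.*

*(ii) Every valid method has $r(\eta)\ge c\min\{1,\ t+\eta/t\}$, where $t=r(0)$.*

*(iii) If $\max\{n^{-1/2},1/m\}\le t\le\alpha/2$, Algorithm 1 with $a=t$ and $h\in[t,2t]$ has $r(\eta)\le C(t+\eta/t)$.*

By (i) and Theorem 2, Assumptions 3–5 do not improve the optimal rate. By (ii), a method with error $t$ under exact models has error of constant order at $\eta=t$, so no single method attains the optimal rate at every $\eta$. By (iii), on a fine enough grid, any valid method is matched up to constants by one tuning of Algorithm 1 at all $\eta$ simultaneously. The lower bounds are worst-case statements, and the unfavorable distribution may depend on $n$ and $\eta$.

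### 3.3 The original method

When Assumption 3 holds, CHR needs neither padding nor unimodality. Its definition is recalled in Section S1.1.

**Theorem 5 (CHR without unimodality).** *Under Assumptions 1–3, with $0<\eta\le1$ and $m\ge\eta^{-1/2}$, non-randomized CHR attains*

$$\gamma=\epsilon=C\big(\sqrt\eta+\sqrt{\log n/n}\big),\qquad\xi=\zeta=C\big(\sqrt\eta+n^{-2}\big),$$

*where $C$ depends only on $K$ and $\alpha$.*

The gain here comes from replacing a union bound over bins with the interpolation inequality (S5). Under Assumption 3, that inequality could also be combined with the theorem of [5]. The first example of Section 1.2 shows that Assumption 3 cannot simply be dropped from Theorem 5.

### 3.4 Multi-dimensional responses

Sesia and Romano suggest multi-dimensional responses as a topic for future work. Let $Y\in[0,1]^d$, and replace intervals by convex sets and length by volume. Assumption 2 now concerns the joint conditional distribution function at the grid points $j/m$, $j\in\{0,\dots,m\}^d$. A density is called unimodal if its upper level sets are convex. Section S1.2 extends Algorithm 1 to this setting.

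**Theorem 6 (Convex prediction regions).** *For every $d$, Theorem 1 holds, and so does Theorem 3 with $\Psi_d$ in place of $\Psi_1$ and with all constants depending only on $d$. For $\alpha\le1/2$, $0<\eta\le1$, $m\ge\eta^{-1/(d+1)}$ and $K\ge K_0(\alpha,d)$, the infima over valid methods satisfy*

$$\inf r(\eta)\asymp\inf r_K(\eta)\asymp\eta^{1/(d+1)}+n^{-1/2},$$

*with constants depending only on $\alpha$ and $d$.*

## 4 Conclusions

A known bound on the mean squared error of a conditional histogram suffices to approximate the shortest conditionally valid interval, and padded CHR uses that bound optimally up to constants. We have not optimized these constants or run experiments. When the density is known to be bounded above and below, Theorem 5 supports keeping the original CHR, which needs no padding parameter. For $d\ge2$ our construction uses an exhaustive search, so that result is statistical and not computational. It would be interesting to know whether an efficient method attains the same rate.

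---

# Supplementary Material

## S1 Supplementary methods

### S1.1 Non-randomized CHR

The method of [1] uses bins $1,\dots,m$, so $\hat\pi_0=0$. We take resolution $n$ and starting index $\bar t=\lceil n\tau\rceil$. For $t=0,\dots,n$, the set $S_t(x)$ is a shortest nonempty run of bins with estimated mass at least $t/n$. It is unconstrained for $t=\bar t$, must contain $S_{t-1}(x)$ for $t>\bar t$, and must lie in $S_{t+1}(x)$ for $t<\bar t$.

The score of $(x,y)$ is $\min\{t:y\in S_t(x)\}$. The output is $S_{\hat t}(X)$, where $\hat t$ is the $\lceil\tau(n+1)\rceil$-th smallest calibration score. If $\hat t$ is infinite or undefined, the output is $[0,1]$.

### S1.2 Convex prediction regions

Let $\mu_x$ be the conditional law of $Y$ after rounding each coordinate up to the grid. Regard the histogram as a law $\hat\mu_x$ on the same grid. For $A\subseteq[0,1]^d$, write $A^h=(A+[-h,h]^d)\cap[0,1]^d$.

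Among the finitely many convex hulls of sets of grid points with $\hat\mu_x$-mass at least $\tau-a$, let $A(x)$ have the least volume, breaking ties in a fixed order. Run Algorithm 1 with $I(x)=A(x)^{2h}$, where $h\le1$.

## S2 Theoretical analysis

Throughout, $\mathcal G$ is the $\sigma$-field generated either by $X$, or by $X$ and the observations. We write $\mathrm{cov}=\mathbb P[Y\in\hat C\mid\mathcal G]$.

### S2.1 Finite-sample validity

**Proof of Theorem 1, for every $d$.** The indicators $Z_i=\mathbb 1[Y_i\notin I(X_i)]$, $n<i\le2n+1$, are exchangeable. If $Z_{2n+1}=1$, their sum is $M+1$. Hence, with $0/0=0$,

$$\mathbb P[Y\notin\hat C]=\mathbb E[Z_{2n+1}(1-\hat q)]\le\alpha(n+1)\,\mathbb E\Big[\frac{Z_{2n+1}}{\sum_iZ_i}\Big]\le\alpha.\qquad\square$$

### S2.2 Upper bounds

We need two lemmas. The first transfers mass between the model and the truth, and the second accounts for calibration. All lemmas are proved in Section S2.5. Write $\pi[l,u]=\sum_{j=l}^u\pi_j(x)$ and $e(x)^2=m^{-1}\sum_jD_j(x)^2$, so that $\mathbb E[e(X)^2]\le\eta^2$.

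**Lemma S1.** *For integers $l\le u$ and $k\ge1$, with $h=k/m$,*

$$\pi[l-k+1,\,u+k-1]\ge\hat\pi[l,u]-e(x)\sqrt{2/h}.$$

*The same holds with $\pi$ and $\hat\pi$ exchanged.*

**Lemma S2.** *Let the data be i.i.d., in any dimension. Suppose $P_X(I(X))\ge\tau-a-\Delta$, where $\Delta\ge0$ depends on $X$ and the fitted model, and $\mathbb E\Delta^2\le\sigma^2$. Then*

$$\mathbb E\hat q\le\frac{3a+\sigma}{\alpha}+\frac2{\sqrt{n\alpha}},\qquad\mathbb P[\mathrm{cov}<\tau-\epsilon]\le\frac{\sigma^2}{(a+\epsilon)^2}.$$

**Proof of Theorem 2.** With $k=mh$, the interval $[b_l-h,b_u+h]$ in (4) contains bins $l-k+1,\dots,u+k-1$. By Lemma S1, Lemma S2 applies with $\Delta=e(X)\sqrt{2/h}$ and $\sigma^2=2\eta^2/h$. This gives (ii).

For (i), suppose $e(x)\sqrt{2/h'}\le a$ and put $k'=mh'$. Take any $[y,y']$ with $P_x$-mass at least $\tau$, and let $l'=\lceil my\rceil$ and $u'=\lceil my'\rceil$. Then $\pi[l',u']\ge\tau$, so Lemma S1 gives

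$$\hat\pi[l'-k'+1,\,u'+k'-1]\ge\tau-a.$$

This run, truncated to $\{0,\dots,m\}$, is feasible in the definition of $(l,u)$. Hence

$$b_u-b_l\le\frac{u'-l'+2k'-2}{m}\le y'-y+2h'.$$

Taking the infimum over $[y,y']$ gives $|I(x)|\le L(x)+2h+2h'$. The probability in (i) is therefore at most $\mathbb P[e(X)^2>a^2h'/2]+\mathbb E\hat q$, which Markov's inequality and Lemma S2 bound as claimed. The last statement follows by taking $h'=h$. $\square$

**Proof of Theorem 3(i).** Take $a=\alpha\xi/12$, and let $h=h'$ be the largest multiple of $1/m$ not exceeding $\gamma/4$. Then $h\ge\gamma/8$. The bound in Theorem 2(i) is at most

$$\frac{2304\,\eta^2}{\gamma\alpha^2\xi^2}+\frac\xi4+\frac{4\eta}{\alpha\sqrt\gamma}+\frac2{\sqrt{n\alpha}}\le(0.24+0.25+0.04+0.02)\,\xi\le\xi.$$

The bound in Theorem 2(ii) is at most $2304\,\eta^2/(\gamma(\epsilon+\alpha\xi)^2)\le\zeta$. $\square$

**Proof of Theorem 4(iii).** Put $r=t+\eta/t$, and apply Theorem 2 with $h'\in[r,2r]$ and $\epsilon=r$. The excess length is at most $8r$. Since $\eta\le tr$ and $n^{-1/2}\le t$, the two failure probabilities are at most $2r+5r/\alpha+2r/\sqrt\alpha$ and $2t$. $\square$

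In dimension $d$, let $D_j$, $j\in\mathbb Z^d$, be the difference of the distribution functions of $\hat\mu_x$ and $\mu_x$ at $j/m$. It vanishes if a coordinate of $j$ is negative, and it is unchanged when coordinates above $m$ are lowered to $m$. Thus

$$e_d(x)^2=m^{-d}\sum_{j\in\{0,\dots,2m\}^d}D_j(x)^2\qquad\text{satisfies}\qquad\mathbb E[e_d(X)^2]\le3^d\eta^2.$$

Below, $C_d$ denotes constants depending only on $d$.

**Lemma S3.** *For convex $A\subseteq[0,1]^d$ and $h=k/m\le1$, we have $\mu_x(A^h)\ge\hat\mu_x(A)-\Delta$ and $\hat\mu_x(A^h)\ge\mu_x(A)-\Delta$, where $\Delta=C_d\,e_d(x)\,h^{1/2-d}$.*

**Proof of the upper bounds in Theorem 6.** Rounding moves each coordinate by at most $h$, so

$$P_x(I(x))\ge\mu_x(A(x)^h)\ge\tau-a-\Delta.$$

Thus Lemma S2 applies with $\sigma^2=C_d\eta^2h^{1-2d}$.

Adding an axis-parallel segment of length $4h$ to a convex set increases its volume by $4h$ times the volume of a projection. Doing so $d$ times shows that $|U^{2h}|\le|U|+C_dh$ for convex $U\subseteq[0,1]^d$.

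If $P_x(U)\ge\tau$, then $\mu_x(U^h)\ge\tau$, and so $\hat\mu_x(U^{2h})\ge\tau-\Delta$. When $\Delta\le a$, the hull of the grid points in $U^{2h}$ is a candidate for $A(x)$. In that case $|I(x)|\le L(x)+C_1h$, for some $C_1\ge1$ depending only on $d$. Hence

$$\mathbb P[|\hat C|>L(X)+C_1h]\le\frac{\sigma^2}{a^2}+\frac{3a+\sigma}\alpha+\frac2{\sqrt{n\alpha}}.$$

If $\gamma\ge C_1/m$, take $h\in[\gamma/(2C_1),\gamma/C_1]$ and $a=\alpha\xi/12$. Then

$$\sigma^2\le C_d\min\{\alpha^2\xi^3,\ \zeta(\epsilon+\alpha\xi)^2\}/\Psi_d,$$

so (2) and (3) hold once $\Psi_d$ is large enough. For the rate, take $\epsilon=0$ and let $\gamma=\xi=\zeta$ be a large multiple of $\eta^{1/(d+1)}+n^{-1/2}$. If this number exceeds one, there is nothing to prove. $\square$

### S2.3 Lower bounds

We treat all $d\ge1$ together. The plan is to perturb the conditional law in a thin slab around the boundary of the oracle region, on a small random set of features. The slab moves with $x$, so the perturbation has little mean squared effect at any fixed $y$. It also averages to zero, so the observations cannot reveal it.

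**Construction.** Put $v_0=2^{-d}/(24(d+1))$ and $B=[1/2,1]^d$. For $0\le u\le1$, let

$$A_u=\{y\in[0,1]^d:y_1+\dots+y_d\le u\},\qquad|A_u|=u^d/d!.$$

Fix a smooth $G$ with compact support in $(-1,1)$ such that $G^{(d-1)}(0)>0$ and $|G|,|G^{(d)}|,|G^{(d+1)}|\le1$. Take $v\in[v_0,2v_0]$, $0\le w\le v_0/2$ and $\beta>0$ with

$$6\beta w\le\frac{\alpha}{4(d+1)}. \tag{S1}$$

On the slab $S=A_{v+w}\setminus A_{v-w}$, write $z=(y_1+\dots+y_d-v)/w$. The signed measure $R_v$ has density $\beta G^{(d)}(z)$ on $S$ and vanishes elsewhere. The probability measure $Q_v$ has density $\beta(2-z)$ on $S$, so $Q_v(S)\le6\beta w$. If $w=0$, the slab is empty.

Off the slab, $Q_v$ has mass $p_{\rm in}$ in $A_{v-w}$ and mass $p_{\rm out}$ outside $A_{v+w}$, chosen so that $Q_v(A_v)=\tau$. By (S1) and $\alpha\le1/2$, we have $p_{\rm in}\ge1/4$ and $\alpha/2\le p_{\rm out}\le\alpha$. We distribute these masses in two ways.

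- *Atomic version.* Split $p_{\rm in}$ equally among the $d+1$ vertices of $A_{v-w}$, and spread $p_{\rm out}$ uniformly on $B$. Write $\mathcal Q(\eta)=\mathcal P(\eta)$.
- *Regular version.* Take $\beta=1$. Spread $p_{\rm in}$ uniformly on $A_{v-w}$ and $p_{\rm out}$ uniformly on $[0,1]^d\setminus A_{v+w}$. Write $\mathcal Q(\eta)=\mathcal P_K(\eta)$.

For $|\lambda|\le1$, the slab density $\beta(2-z+\lambda G^{(d)}(z))$ of $Q_v+\lambda R_v$ is nonincreasing in $z$, running from $3\beta$ to $\beta$. In the regular version, the inner density lies in $[3,\,d!(2/v_0)^d]$ and the outer density in $[\alpha/2,1]$. The whole density is then a nonincreasing function of $y_1+\dots+y_d$. It therefore satisfies Assumptions 3–4 for $K\ge K_0(\alpha,d)$.

**Lemma S4.** *There are $w_0,g_0,c_1\in(0,1]$, depending only on $d$, such that the following holds in both versions for $w\le w_0$, $0\le g\le g_0$ and convex $U\subseteq[0,1]^d$.*

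*(a) If $w>0$, then $R_v$ has total mass zero, $|R_v|\le Q_v$, and $R_v(A_v)\ge s:=c_1\beta w$. For $V$ uniform on $[v_0,2v_0]$ and every box $[0,y]\subseteq[0,1]^d$,*

$$\mathbb E\big[R_V([0,y])^2\big]\le\Lambda:=C_d\,s^2w^{2d-1}.$$

*(b) If $w>0$, $|\lambda|\le1$, $u\in[v-w,v]$ and $|U|\le|A_u|+g$, then*

$$(Q_v+\lambda R_v)(U)\le(Q_v+\lambda R_v)(A_u)+3\beta g.$$

*(c) If $w=0$ and $|U|\le|A_v|+g$, then $Q_v(U\setminus A_v)\le\frac12Q_v(A_v\setminus U)+\kappa$. Here $\kappa=0$ in the atomic version and $\kappa=g$ in the regular version.*

In the next two lemmas, we consider a valid method that satisfies (2) with parameters $(\gamma_0,\xi_0)$ on $\mathcal Q(0)$, where $\gamma_0\le g\le g_0$.

**Lemma S5.** *With $\kappa$ as in Lemma S4(c),*

$$\xi_0+\frac\kappa\alpha\ge\frac1{32(1+\sqrt{n\alpha})}.$$

**Lemma S6.** *Let $0<w\le w_0$ and $\beta$ satisfy (S1), with $g=c_1w/24$. Suppose $16\alpha\xi_0<s$.*

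*(i) If (2) holds on $\mathcal Q(\eta)$ with $\gamma\le g$ and $0<\xi\le1/4$, then $\eta^2<6\xi\Lambda$.*

*(ii) If (3) holds on $\mathcal Q(\eta)$ with $\epsilon\le s/4$ and $0<\zeta\le1/4$, then $\eta^2<6\zeta\Lambda$.*

**Proof of Theorems 3(ii) and 4(i)–(ii), and of the lower bounds in Theorem 6.**

*The unrestricted class.* Suppose a valid method satisfies (2) with $(\gamma_0,\xi_0)$ on $\mathcal P(0)$ and attains $(\gamma,\xi,\epsilon,\zeta)$ on $\mathcal P(\eta)$. Assume $0<\gamma_0\le\gamma\le c$, $\xi_0,\xi,\zeta\in(0,c]$ and $\epsilon\le c\alpha$. We claim that, for $c=c(d)$ small enough,

$$n\alpha\xi_0^2\ge c,\qquad\gamma^{2d-1}\xi(\alpha\xi_0)^2\ge c\eta^2,\qquad\gamma_0^{2d-1}\zeta(\epsilon+\alpha\xi_0)^2\ge c\eta^2. \tag{S2}$$

Use the atomic version. The first inequality follows from Lemma S5 with $\kappa=0$ and $\xi_0\le1/64$.

For the others, note that any pair $(g,s)$ with $g$ and $s/\alpha$ positive and small enough is realized by $w=24g/c_1$ and $\beta=s/(24g)$. For this choice, (S1) holds and $\Lambda=C_ds^2g^{2d-1}$. The second inequality is Lemma S6(i) with $g=\gamma$ and $s=17\alpha\xi_0$. The third is Lemma S6(ii) with $g=\gamma_0$ and $s=17(\epsilon+\alpha\xi_0)$.

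Since $\mathcal P(0)\subseteq\mathcal P(\eta)$, we may take $(\gamma_0,\xi_0)=(\gamma,\xi)$ in (S2). This gives $\Psi_d\ge c$.

*The regular class.* Suppose a valid method attains $(r,r,r,r)$ on $\mathcal P_K(\eta)$, with $r>0$. We may assume that $r/\alpha$ is below a small constant, since otherwise the claimed bound is trivial. Use the regular version with $g=\gamma_0=\xi_0=r$, so that $s=24r$. Lemma S6(i) gives $\eta^2\le C_dr^{2d+2}$. Lemma S5 gives $r(1+1/\alpha)\ge1/(64\sqrt n)$. Together they prove Theorem 4(i) and the lower bound on the rate in Theorem 6.

*Theorem 4(ii).* By part (i), $t=r(0)>0$, and clearly $r(\eta)\ge t$. If $r(\eta)\ge c\alpha$, we are done. Otherwise apply the second inequality of (S2) with $d=1$, $\gamma_0=\xi_0=t+\delta$ and $\gamma=\xi=\epsilon=\zeta=r(\eta)+\delta$. Letting $\delta\downarrow0$ gives $r(\eta)\ge\sqrt c\,\eta/(\alpha t)$. $\square$

### S2.4 The original method

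**Proof of Theorem 5.** Let $D(x)=\max_j|D_j(x)|$ and $\delta=\sqrt\eta$.

*The mass of the nested intervals.* We claim that

$$t/n\le\hat\pi(S_t)\le t/n+\max_j\hat\pi_j. \tag{S3}$$

The upper bound is clear if $S_t$ is a single bin. It follows by induction if $t>\bar t$ and $S_t=S_{t-1}$. In every other case, an end bin can be removed without violating the nesting constraint, and minimality forces the remaining mass below $t/n$. Since $\hat\pi_j\le K/m+2D$ and $1/m\le\delta$, (S3) gives

$$|P_x(S_t(x))-t/n|\le4D(x)+K\delta. \tag{S4}$$

*The sup-norm error.* Suppose $D_j=D>0$. The estimated distribution function is monotone and the true one is $K$-Lipschitz, so $D_{j+i}\ge D/2$ for $0\le i\le mD/(2K)$. If $D_j=-D$, argue in the same way to the left. In either case,

$$D(x)^3\le8K\,e(x)^2. \tag{S5}$$

By the inequalities of Markov and Jensen, $D(X)$ exceeds $\delta$ with probability at most $8K\delta$, and so does any conditional expectation of $D(X)$.

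*The calibrated index.* The empirical distribution function of $n$ i.i.d. variables is uniformly within $u$ of the true one with probability at least $1-2\exp(-2nu^2)$ [14]. Apply this to the scores, given the fitted model, and use (S4). Put $z=(4+K)\delta+\sqrt{\log n/n}$. We obtain an event $\mathcal E$, independent of $X$, with $\mathbb P[\mathcal E^c]\le8K\delta+2n^{-2}$, on which the fraction of scores at most $t$ is within $z$ of $t/n$ for all $t\le n$.

By enlarging $C$, we may assume $n\ge2$ and $z+3/n\le\alpha$. Since $\tau\le\lceil\tau(n+1)\rceil/n\le\tau+2/n$, on $\mathcal E$ we have

$$\tau-z\le\hat t/n\le\tau+z+3/n.$$

*Coverage.* By (S4),

$$\mathrm{cov}\ge\tau-z-K\delta-4\,\mathbb E[D(X)\mid\mathcal G]-\mathbb P[\mathcal E^c\mid\mathcal G].$$

The last term equals $\mathbb P[\mathcal E^c]$ or $\mathbb 1[\mathcal E^c]$, depending on $\mathcal G$. In both cases (3) follows.

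*Length.* Work on $\mathcal E\cap\{D(X)\le\delta\}$. Enlarge an oracle interval until its true mass is $\min\{1,\bar t/n+2\delta\}$, and round it outward to whole bins. The result has estimated mass at least $\bar t/n$. As the density exceeds $1/K$,

$$|S_{\bar t}|\le L(X)+K(1/n+2\delta)+2\delta.$$

If $\hat t\le\bar t$, the output lies inside $S_{\bar t}$. Otherwise, (S4) gives

$$|S_{\hat t}\setminus S_{\bar t}|\le K\,P_X(S_{\hat t}\setminus S_{\bar t})\le K(3z+3/n).$$

This proves (2). $\square$

### S2.5 Proofs of technical lemmas

**Proof of Lemma S1.** For $0\le i<k$,

$$\pi[l-k+1,u+k-1]\ge\pi[l-i,u+i]\ge\hat\pi[l,u]-|D_{u+i}|-|D_{l-1-i}|.$$

Average over $i$. The $2k$ indices are distinct, so by Cauchy–Schwarz the average error is at most $k^{-1}\sqrt{2k}\,\sqrt m\,e(x)=e(x)\sqrt{2/h}$. The argument is symmetric in $\pi$ and $\hat\pi$. $\square$

**Proof of Lemma S2.** Given the fitted model, $M$ is binomial with success probability at most $\alpha+a+\mathbb E[\Delta\mid\hat\pi]$. Coupling through uniform variables, we can write $M\le M'+M''$, where $M'\sim\mathrm{Bin}(n,\alpha)$, $M''\ge0$ and $\mathbb EM''\le n(a+\sigma)$. Moreover,

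$$1-\frac{\alpha(n+1)}{M+1}\le\frac{(M+1-\alpha(n+1))_+}{\alpha(n+1)}\le\frac{(M'-n\alpha)_++M''+1}{n\alpha}.$$

Since $\mathbb E(M'-n\alpha)_+\le\sqrt{n\alpha}/2$, we obtain

$$\mathbb E\hat q\le\frac{3a+\sigma}\alpha+\frac1{2\sqrt{n\alpha}}+\frac1{n\alpha}.$$

This gives the first bound if $n\alpha\ge1$. Otherwise that bound exceeds one.

For the second bound, use $\hat q\ge2a/\alpha$ and $(1-2a/\alpha)(\alpha+2a)\le\alpha$ to get

$$1-\mathrm{cov}\le(1-2a/\alpha)\big(\alpha+a+\mathbb E[\Delta\mid\mathcal G]\big)\le\alpha+\big(\mathbb E[\Delta\mid\mathcal G]-a\big)_+.$$

Thus $\mathrm{cov}<\tau-\epsilon$ implies $\mathbb E[\Delta\mid\mathcal G]>a+\epsilon$. The inequalities of Markov and Jensen finish the proof. $\square$

**Proof of Lemma S3.** Let $\Omega=\{j\in\mathbb Z^d:j/m\in A+[0,h]^d\}$, a subset of $\{0,\dots,2m\}^d$. Define

$$\varphi(j)=k^{-d}\sum_{i\in\{0,\dots,k-1\}^d}\mathbb 1_\Omega(j+i).$$

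This function takes values in $[0,1]$. It equals one if $j/m\in A$, and it vanishes unless $j/m\in A+[-h,h]^d$. Both claims therefore follow from $|\sum_j\varphi(j)(\hat\mu_x-\mu_x)(\{j/m\})|\le\Delta$.

Summation by parts in each coordinate turns this sum into $(-1)^d\sum_jD_j\psi(j)$, where

$$\psi(j)=k^{-d}\sum_{T\subseteq\{1,\dots,d\}}(-1)^{d-|T|}\,\mathbb 1_\Omega(j+k\mathbf 1_T)$$

and $\mathbf 1_T$ is the indicator vector of $T$. Clearly $|\psi|\le2^dk^{-d}$.

If $\psi(j)\neq0$, then some edge of the cube with vertices $j+k\mathbf 1_T$ has exactly one endpoint in $\Omega$. By convexity, an axis-parallel lattice line meets $\Omega$ in consecutive points, so it carries at most $2k$ such edges. At most $d(2m+1)^{d-1}$ of these lines meet $\Omega$, and each edge belongs to $2^{d-1}$ cubes. Hence $\psi$ has at most $C_dkm^{d-1}$ nonzero values.

Finally, $D_j\psi(j)=0$ outside $\{0,\dots,2m\}^d$. Cauchy–Schwarz bounds the sum by

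$$C_d\,k^{-d}(km^{d-1})^{1/2}m^{d/2}e_d(x)=C_d\,h^{1/2-d}e_d(x).\qquad\square$$

**Proof of Lemma S4.** *(a)* The bound $|R_v|\le Q_v$ holds because $|G^{(d)}|\le1\le2-z$. Integrating once in each coordinate gives

$$R_v([0,y])=\beta w^d\sum_{T\subseteq\{1,\dots,d\}}(-1)^{d-|T|}\,G\Big(\frac{\sum_{i\in T}y_i-v}{w}\Big).$$

At $y=(1,\dots,1)$ every term vanishes, because $[v-w,v+w]$ contains no integer. So the total mass is zero. For fixed $y$, each $G$-term is bounded by one and is nonzero with probability at most $2w/v_0$ over $V$. Minkowski's inequality yields

$$\mathbb E[R_V([0,y])^2]\le4^d\beta^2w^{2d}\cdot2w/v_0.$$

Next,

$$R_v(A_v)=\frac{\beta w}{(d-1)!}\int_{-1}^0G^{(d)}(z)(v+wz)^{d-1}\,dz=\frac{\beta w}{(d-1)!}\Big(v^{d-1}G^{(d-1)}(0)+O_d(w)\Big).$$

This is at least $c_1\beta w$ when $w_0$ and $c_1$ are small enough. Substituting $\beta=s/(c_1w)$ in the mean square bound gives $\Lambda$.

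*A dichotomy for the atomic version.* Choose $w_0+g_0<c_2:=(v_0/2)^{d-1}/(4\,d!)$, with $w_0\le v_0/2$ and $g_0\le v_0$. A convex $U$ with $|U|\le|A_v|+g$ then falls into one of two cases.

1. It omits a vertex of $A_{v-w}$, which has mass at least $1/(4(d+1))$. Also, $Q_v(U\cap B)\le2^d|U|\le3\cdot2^dv_0=1/(8(d+1))$.
2. It contains $A_{v-w}$ and is disjoint from $B$.

To see this, suppose $U$ contains all the vertices and a point of $B$. Then it contains $A_{v-w}$, and also the pyramid joining that point to the face $\{\sum_iy_i=v-w\}$ of $A_{v-w}$. The coordinate sum of the apex exceeds $v-w$ by at least $1/4$, so the pyramid has volume at least $c_2$. Since $|A_v|\le|A_{v-w}|+w$, this contradicts $|U|\le|A_v|+g$.

*(b)* Write $Q^\lambda=Q_v+\lambda R_v$. In case 1, (S1) gives $Q^\lambda(S)=Q_v(S)\le1/(8(d+1))$. The omitted atom thus outweighs everything $U$ gains from $S$ and $B$, and $Q^\lambda(U)\le p_{\rm in}\le Q^\lambda(A_u)$.

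In case 2, and in the regular version, let $f\le3\beta$ be the slab density of $Q^\lambda$ at coordinate sum $u$. The density is at least $f$ on $A_u\setminus U$ and at most $f$ on $U\setminus A_u$. Hence

$$Q^\lambda(U)-Q^\lambda(A_u)\le f\,(|U|-|A_u|)\le3\beta g.$$

*(c)* In the atomic version, the claim is immediate in both cases. In the regular version,

$$Q_v(U\setminus A_v)\le|U\setminus A_v|\le|A_v\setminus U|+g\le\tfrac13Q_v(A_v\setminus U)+g.\qquad\square$$

**Proof of Lemma S5.** Take $w=0$, $Q=Q_{v_0}$ and $A=A_{v_0}$. Let the data be i.i.d., with responses drawn from $Q$ independently of the features. Let the black box always return the histogram of $Q$. This problem belongs to $\mathcal Q(0)$.

Let $J\sim\mathrm{Bin}(2n,\alpha)$ count the observed responses outside $A$, and let $Z=\mathbb 1[Y\notin A]$. Let $j_0$ be a mode of $J$, and put $\omega(j)=1+\mathbb 1[j>j_0]$. Reweighting the joint law in proportion to $\omega(J+Z)$ leaves it exchangeable. Validity under the reweighted law gives

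$$\alpha\,\mathbb E\,\omega(J+Z)\ge\mathbb E\big[\omega(J+Z)\mathbb 1[Y\notin\hat C]\big]=\mathbb E\Big[\omega(J)\,Q(A\setminus\hat C)+\omega(J+1)\big(\alpha-Q(\hat C\setminus A)\big)\Big].$$

Since $L\le|A|$, we have $|\hat C|\le|A|+g$ with probability at least $1-\xi_0$. On that event, Lemma S4(c) and $1\le\omega\le2$ show that the last integrand is at least $\alpha\omega(J+1)-2\kappa$. Elsewhere it is nonnegative, and hence at least $\alpha\omega(J+1)-2\alpha$. Therefore

$$2\kappa+2\alpha\xi_0\ge\alpha\,\mathbb E[\omega(J+1)-\omega(J+Z)]=\alpha\tau\,\mathbb P[J=j_0].$$

By Chebyshev's inequality, a set of at most $4\sqrt{2n\alpha}+1$ integers carries probability at least $3/4$ under the law of $J$. Thus $\mathbb P[J=j_0]\ge\frac34(4\sqrt{2n\alpha}+1)^{-1}$, and $\tau\ge1/2$ gives the claim. $\square$

**Proof of Lemma S6.** *Hiding the perturbation.* Let $X$ encode a pair $(V,V')$ of independent variables, uniform on $[v_0,2v_0]$ and $[0,1)$. The digits of one uniform feature suffice for this. The black box always returns the histogram of $Q_V$. Under $\mathbb P^0$, let $Y\mid X\sim Q_V$. This problem belongs to $\mathcal Q(0)$.

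Divide $[0,1)$ into $N$ equal cells, and let $J$ be the cell containing $V'$. For $\lambda\in[-1,1]^N$, let $\mathbb P^\lambda$ have $Y\mid X\sim Q_V+\lambda_JR_V$. The mean squared error of the model under $\mathbb P^\lambda$ is at most $\Lambda N^{-1}\sum_k\lambda_k^2$.

Fix $\theta\in(0,1/2]$ and a sign $\nu\in\{-1,1\}$. Draw the $\lambda_k$ independently, equal to $\nu$ with probability $\theta$ and to $-\nu\theta/(1-\theta)$ otherwise. They have mean zero and second moment at most $2\theta$. If $3\theta\Lambda\le\eta^2$, the law of large numbers shows that $\mathbb P^\lambda$ belongs to $\mathcal Q(\eta)$ with probability tending to one as $N\to\infty$.

With probability tending to one, the $2n+1$ features fall in distinct cells. Given such features, and after averaging over $\lambda$, the observed responses have laws $Q_{V_i}$. They are independent of one another and of the label $\lambda_J$ of the test point. So, for any fixed event $H$ determined by the observations, $X$ and the randomness of the method,

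$$\mathbb E_\lambda\,\mathbb P^\lambda[H,\ \lambda_J=\nu]\longrightarrow\theta\,\mathbb P^0[H]. \tag{S6}$$

From now on, let $H=\{|\hat C|>|A_V|+g\}$. Since $Q_V(A_V)=\tau$ and $\gamma_0\le g$, we have $\mathbb P^0[H]\le\xi_0$. Note also that $3\beta g=s/8$ and $s\le\alpha$.

*(i) Length.* Suppose $\eta^2\ge6\xi\Lambda$, and take $\theta=2\xi$ and $\nu=1$. Since $Q_v(S\cap A_v)\ge R_v(A_v)\ge s$, there is $u(v)\in[v-w,v]$ with $Q_v(A_{u(v)})=\tau-s/2$. As $Q_v+R_v\le2Q_v$,

$$(Q_v+R_v)(A_{u(v)})\ge\tau+s-2(s/2)=\tau.$$

Thus $L(X)\le|A_{u(V)}|$ whenever $\lambda_J=1$. Let $H'=\{|\hat C|>|A_{u(V)}|+g\}$, which contains $H$. By (2) and (S6), $\theta\,\mathbb P^0[H']\le\xi$, so $\mathbb P^0[H']\le1/2$.

By Lemma S4(b), $Q_V(\hat C)$ is at most $\tau-3s/8$ off $H'$, and at most $\tau+s/8$ off $H$. It never exceeds $\tau+\alpha$. Validity under $\mathbb P^0$ therefore gives

$$\tau\le\mathbb E^0[Q_V(\hat C)]\le\tau-\frac{3s}{16}+\frac s{16}+\alpha\xi_0.$$

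Hence $s\le8\alpha\xi_0$, a contradiction.

*(ii) Coverage.* Suppose $\eta^2\ge6\zeta\Lambda$, and take $\theta=2\zeta$ and $\nu=-1$. Off $H$, Lemma S4(b) gives $(Q_V-R_V)(\hat C)\le\tau-s/2$. For fixed $\lambda$, the event $\{\lambda_J=-1\}$ is determined by $X$, and on it

$$\mathrm{cov}\le\tau-s/2+2\alpha\,\mathbb P^\lambda[H\mid\mathcal G].$$

If also $\mathrm{cov}\ge\tau-\epsilon\ge\tau-s/4$, then $\mathbb P^\lambda[H\mid\mathcal G]\ge s/(8\alpha)$. So whenever $\mathbb P^\lambda$ belongs to $\mathcal Q(\eta)$, (3) implies

$$\mathbb P^\lambda[H,\ \lambda_J=-1]\ge\frac s{8\alpha}\big(\mathbb P^\lambda[\lambda_J=-1]-\zeta\big).$$

Averaging over $\lambda$ and using (S6), we obtain

$$\theta\xi_0\ge\frac{s(\theta-\zeta)}{8\alpha}=\frac{s\theta}{16\alpha}.$$

This contradicts $16\alpha\xi_0<s$. $\square$
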